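# Optimal Control of Nonsmooth Rigid Inclusions in Plane Elastic Bodies with a Straight Crack

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a plane linearly elastic body with a straight crack whose faces cannot penetrate each other. The derivative of the energy with respect to the crack length is maximized over rigid inclusions that avoid the crack tip. An inclusion is an arbitrary compact connected subset of the cut body and may lie on the crack faces. For one inclusion away from the outer boundary, an optimal shape exists in every Hausdorff compact family. For a fixed number of inclusions, no two of which touch the crack at the same point, Hausdorff limits can create torsional springs, that is, a quadratic energy in the relative rotations, and nothing else. The control problem is solvable once these springs are admitted, and it can be unsolvable without them. For one inclusion and variations supported away from the crack, we derive necessary optimality conditions with an adjoint state, assuming neither regularity of the shape nor strict complementarity.

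**Keywords** Rigid inclusion · Crack · Nonpenetration condition · Hausdorff convergence · Relaxation · Optimality conditions

## 1 Introduction

Stiff particles and fibers can shield a crack in a brittle matrix, and the Griffith criterion measures this effect through the derivative $G\le0$ of the energy with respect to the crack length. Control of this quantity by applied forces was studied in [2, 3]. When the crack faces are not allowed to penetrate each other, the state equation becomes a variational inequality [4]. In this setting, Khludnev, Leugering and Specovius-Neugebauer [1, Theorem 4.1] proved that $G$ attains its maximum over a family of rigid inclusions. Their inclusion lies apart from the crack, and a piece of its boundary is the graph of a function in a bounded, weakly closed subset of $H_0^2(0,1)$. They left optimality conditions as an open question. Other existence theorems concern thin inclusions [5, 7], cracks on the boundary of an inclusion [6], and circular inclusions of variable radius [8]. In the results known to us, the competing shapes are described by finitely many parameters or by uniformly regular functions. Directional shape and topological derivatives of the Griffith functional were obtained in [9, 10], and adjoint-based shape derivatives for penalized crack models in [11].

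For scalar problems, regularity assumptions can be dropped. Šverák [12] proved that the plane Dirichlet problem is stable under Hausdorff convergence of complements with a bounded number of components. Related theorems hold for Neumann problems [13] and traction-free cracks [14]. Without the bound on the number of components, an additional term can appear in the limit energy [15]. We use Šverák's idea, but two features of the present problem need other arguments. An inclusion on a crack face interacts with the nonpenetration condition. Moreover, each inclusion has its own unknown rigid motion, and for this reason the analogue of Šverák's theorem turns out to be false already for two inclusions.

We work in the plane, with a straight crack, a constant and possibly anisotropic elasticity tensor, and $C^1$ loads. The inclusions are arbitrary compact connected sets that avoid the tip, and no two of them touch the crack at the same point. Section 2 sets up this model. In Sect. 3, we show that a Hausdorff limit adds to the energy at most a quadratic form in finitely many relative rotations, and we characterize the configurations at which the solution depends continuously on the shapes. Section 4 gives the existence theorems, which contain [1, Theorem 4.1] and require no regularity of the shapes. In Sect. 5, we find all limits of two inclusions away from the outer boundary, and we show that the relaxation cannot be omitted. Section 6 gives optimality conditions for a single inclusion.

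## 2 Equilibrium Problem with Nonsmooth Inclusions

Let $\Omega\subset\mathbb R^2$ be a bounded domain with Lipschitz boundary $\Gamma$. The crack is $\gamma=\,]0,l[\,\times\{0\}$, with $\bar\gamma\subset\Omega$, normal $\nu=(0,1)$ and tip $x^*=(l,0)$. Put $\Omega_\gamma=\Omega\setminus\bar\gamma$. We write $[v]$ for the upper trace of $v$ on $\gamma$ minus the lower one, and $s_\pm=\max\{\pm s,0\}$. Repeated indices are summed.

Let $\varepsilon(v)$ be the symmetric gradient and $\sigma(v)=A\varepsilon(v)$, where $A$ is constant, has the usual symmetries, and is positive definite on symmetric matrices. Let $f\in C^1(\bar\Omega)^2$. Denote by $H^1_\Gamma(\Omega_\gamma)$ the functions of $H^1(\Omega_\gamma)$ that vanish on $\Gamma$. On $H=H^1_\Gamma(\Omega_\gamma)^2$, set

$$a(v,w)=\int_{\Omega_\gamma}\sigma(v):\varepsilon(w),\qquad \|v\|^2=a(v,v),$$

$$(f,v)=\int_{\Omega_\gamma}f\cdot v,\qquad \Pi(v)=\tfrac12\|v\|^2-(f,v).$$

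By Korn's inequality, $\|\cdot\|$ is equivalent to the $H^1$ norm. Orthogonality in $H$ refers to $a$. The space of rigid motions is

$$R=\{\rho(x)=c+d\,x^\perp\mid c\in\mathbb R^2,\ d\in\mathbb R\},\qquad x^\perp=(x_2,-x_1).$$

A nonzero rigid motion vanishes at no more than one point of the plane.

To distinguish the crack faces, take $\beta(x_1)=\epsilon\,(\min\{x_1,l-x_1\})_+$ with a small $\epsilon>0$. The map

$$x\mapsto\Big(x_1,\ x_2+\tfrac12\operatorname{sgn}(x_2)\big(\beta(x_1)-|x_2|\big)_+\Big)$$

is bi-Lipschitz on each half-plane and opens the crack into a rhombus. It takes $\Omega_\gamma$ onto a Lipschitz domain and identifies the two $H^1$ spaces. Let $\hat\Omega$ be the closure of this domain and $\pi:\hat\Omega\to\bar\Omega$ the continuous extension of the inverse map. We regard $\hat\Omega$ as the body $\bar\Omega$ with two separate crack faces. Distances and capacity are measured in $\hat\Omega$, while strains and rigid motions are always computed in the original coordinates.

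A *continuum* is a nonempty compact connected set. It is *proper* if it has more than one point. Continua converge in the Hausdorff metric. Sobolev functions are extended from $\hat\Omega$ to the plane by a bounded linear operator and identified with their quasi-continuous representatives. The abbreviation q.e. means "outside a set of zero $H^1$-capacity". We use three standard facts about $z\in H^1(\mathbb R^2)$; see [16, Chaps. 5, 6 and Theorem 9.1.3].

- **(C1)** For q.e. $x$, we have $r^{-2}\int_{B_r(x)}|z-z(x)|^2\to0$ as $r\to0$. Hence the values on $\hat\Omega$ do not depend on the extension, and inequalities valid a.e. in $\hat\Omega$ are valid q.e. there.
- **(C2)** Countable sets have zero capacity, and sets of zero capacity have zero length. In particular, proper continua have positive capacity. The function $z$ is absolutely continuous on almost every circle with a given center.
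- **(C3)** If $z=0$ q.e. on a closed set, then $z$ is an $H^1$ limit of functions that vanish near this set.

**Lemma 2.1** *Let $E\subset\hat\Omega$ be a proper continuum.*

(i) *Let continua $E_n\subset\hat\Omega$ converge to $E$, let $v_n\to v$ weakly in $H$, and let $v_n=\rho_n\in R$ q.e. on $E_n$. Then $\rho_n$ converges to some $\rho\in R$, and $v=\rho$ q.e. on $E$.*

(ii) *Let $v\in H$ equal $\rho\in R$ q.e. on $E$. Then $\rho=0$ at every point of $E\cap\Gamma$. If also $v=\rho'\in R$ q.e. on a proper continuum $E'$, then $\rho=\rho'$ at every point of $E\cap E'$.*

*Proof* We start with the scalar statement behind [12]. Let $z_n\to z$ weakly in $H^1(\mathbb R^2)$, with $z_n=0$ q.e. on $E_n$. Along a subsequence, $|\nabla z_n|^2dx$ converges weakly-* to a finite measure $\mathfrak m$. Fix $x\in E$ and $r<\frac12\operatorname{diam}E$. For large $n$, the set $E_n$ meets every circle with center $x$ and radius in $]r/2,r[$. By (C2), $z_n$ has a zero on almost every such circle. The Poincaré inequality, first on these circles and then on the disc, gives

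$$\int_{B_r(x)}z_n^2\le Cr^2\int_{B_r(x)}|\nabla z_n|^2 .$$

In the limit,

$$r^{-2}\int_{B_r(x)}z^2\le C\,\mathfrak m\big(\overline{B_r(x)}\big).\tag{1}$$

Since $\mathfrak m$ has at most countably many atoms, (C1) and (C2) show that $z=0$ q.e. on $E$.

If $|\rho_n|\to\infty$ along a subsequence, we apply this to the components of $(v_n-\rho_n)/|\rho_n|$. We obtain a nonzero rigid motion vanishing q.e. on $E$, which is impossible. So $\rho_n$ is bounded, and each of its limit points equals $v$ q.e. on $E$. There is only one such rigid motion, and (i) follows.

For a constant sequence, $\mathfrak m$ has no atoms. Thus (1) shows that the mean of $|v-\rho|^2$ over $B_r(x)\cap\hat\Omega$ tends to zero at *every* $x\in E$. The same holds for $v-\rho'$ on $E'$ and for $v$ on each component of $\Gamma$. This proves (ii). □

A system $\omega=(\omega^1,\dots,\omega^N)$ of continua in $\hat\Omega$ is *admissible* if

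$$\text{the sets }\pi(\omega^i)\cap\bar\gamma\text{ are pairwise disjoint and do not contain }x^*.\tag{2}$$

Let $\mathcal A_N$ be the set of admissible systems, with componentwise Hausdorff convergence. The inclusions may meet $\Gamma$, the crack faces and, away from the crack, one another. Define

$$W(\omega)=\{v\in H\mid \text{for each } i,\ v=\rho_i\text{ q.e. on }\omega^i\text{ with some }\rho_i\in R\},$$

$$K(\omega)=\{v\in W(\omega)\mid [v_2]\ge0\text{ on }\gamma\}.$$

A one-point inclusion imposes no constraint. For a proper inclusion, the motion $\rho_i(v)$ and its rotation $d_i(v)$ are unique. By Lemma 2.1, they are continuous linear functions of $v$, and $W(\omega)$ is closed. The equilibrium displacement $u=u(\omega)$ is the unique minimizer of $\Pi$ on $K(\omega)$:

$$u\in K(\omega),\qquad a(u,v-u)\ge(f,v-u)\quad\forall v\in K(\omega).\tag{3}$$

A field is rigid a.e. in a subdomain of $\Omega_\gamma$ if and only if it is rigid q.e. on its closure in $\hat\Omega$. To see this, exhaust the subdomain by continua and use Lemma 2.1(i). Hence (3) includes the model of [1].

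A *joint* is either a pair $i<j$ of intersecting proper inclusions, or a proper inclusion $\omega^i$ that meets $\Gamma$. Its relative rotation is $d_i(v)-d_j(v)$ in the first case and $d_i(v)$ in the second. With $m$ joints, these numbers form a linear map

$$\theta:W(\omega)\to\mathbb R^m .$$

We call $\omega$ *locked* if $\theta=0$ on $W(\omega)$. A system without joints is locked. By Lemma 2.1(ii), so is a system in which each joint has at least two contact points.

A *spring energy* is a function $q:\mathbb R^m\to[0,\infty]$ that is a nonnegative quadratic form on a subspace and equals $+\infty$ elsewhere. We denote by $u(\omega,q)$ the unique minimizer of

$$\Pi(v)+\tfrac12q(\theta(v)),\qquad v\in K(\omega).\tag{4}$$

Thus $u(\omega,0)=u(\omega)$.

## 3 Hausdorff Perturbations of the Inclusions

The aim of this section is to show that every limit of problems (3) has the form (4). Let $\omega_n\to\omega$ in $\mathcal A_N$. Write $W_n,K_n$ for the sets associated with $\omega_n$, and $W,K,\theta$ for the objects associated with $\omega$. Let $S=\bigcup_i\omega^i$, let $I$ be the set of indices of the proper $\omega^i$, and let $Z=\ker\theta$.

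We first construct $q$. Let $P_n$ be the orthogonal projection of $H$ onto $W_n$. Since $H$ is separable, we can pass to a subsequence such that

$$P_nh\to Ph\quad\text{weakly in }H\quad\forall h\in H.\tag{5}$$

The operator $P$ is self-adjoint, with spectrum in $[0,1]$. By Lemma 2.1(i), its range lies in $W$, so $P=0$ on $W^\perp$.

We claim that $P$ is the identity on $Z$. Let $v\in Z$. By Lemma 2.1(ii), intersecting proper inclusions have the same rigid motion, and those meeting $\Gamma$ have the motion zero. By (2), the projections of two different inclusions intersect only if the inclusions do. Thus each of the finitely many components of $\pi(S)\cup\Gamma$ carries a single rigid motion. We take it to be zero if the component contains no proper inclusion. Choose $\varphi\in C_0^\infty(\Omega)^2$ equal to the corresponding motion near each component. Then $v-\varphi=0$ q.e. on $S\cup\Gamma$. By (C3), $v$ is a limit of fields in $H$ that are rigid near every $\omega^i$. Each such field belongs to $W_n$ for large $n$. Hence $P_nv\to v$, as claimed.

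The orthogonal complement $Y$ of $Z$ in $W$ is therefore invariant under $P$. It is finite dimensional, because $\theta$ is injective on it. Let $y_k$ be an orthonormal basis of $Y$ with $Py_k=\tau_ky_k$. Define

$$q(\theta(v))=\sum_k\Big(\frac1{\tau_k}-1\Big)a(v,y_k)^2,\qquad v\in W,\tag{6}$$

with the conventions $1/0=\infty$ and $\infty\cdot0=0$, and put $q=\infty$ outside $\theta(W)$. This is a spring energy, and it does not involve $f$. The decomposition $H=Z\oplus Y\oplus W^\perp$ gives

$$\|v\|^2+q(\theta(v))=\sup_{h\in H}\{2a(h,v)-a(Ph,h)\},\qquad v\in W.\tag{7}$$

If this number is finite, then it equals $a(Ph,h)$ for some $h$ with $Ph=v$.

Next we prove a lower bound. Let $v_n\in K_n$ converge weakly to $v$. Then $v\in K$ by Lemma 2.1(i). For every $h$, expanding $\|v_n-P_nh\|^2\ge0$ gives $\|v_n\|^2\ge2a(h,v_n)-a(P_nh,h)$. By (5) and (7),

$$\liminf_{n\to\infty}\Pi(v_n)\ge\Pi(v)+\tfrac12q(\theta(v)).\tag{8}$$

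The same argument applies along any further subsequence.

To show that the bound is attained, let $v\in K$ with $q(\theta(v))<\infty$. Write $v=Ph$ and put $v_n=P_nh$. Then $v_n\to v$ weakly and $\|v_n\|^2\to a(Ph,h)$, so

$$\|v_n-v\|^2\to q(\theta(v)).\tag{9}$$

The fields $v_n$ may violate the nonpenetration condition. We first remove their jumps and then restore the jump of $v$.

By (2), there are nonnegative functions $\zeta_1,\dots,\zeta_N\in C_0^\infty(\Omega)$ with the following properties. Each $\zeta_i$ vanishes near $\pi(\omega^j)$ for $j\ne i$. The sum $\zeta=\sum_i\zeta_i$ satisfies $\zeta\le1$, equals $1$ near $\bar\gamma$, and vanishes near the one-point inclusions that are not on $\bar\gamma$. For $i\in I$, let $\rho_{i,n}$ be the rigid motion of $v_n$ on $\omega_n^i$. Lemma 2.1(i) gives $\rho_{i,n}\to\rho_i(v)$. Set

$$v^\circ=(1-\zeta)v+\sum_{i\in I}\zeta_i\rho_i(v),\qquad v_n^\circ=(1-\zeta)v_n+\sum_{i\in I}\zeta_i\rho_{i,n}.\tag{10}$$

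These fields have no jump. Moreover, $v_n^\circ\in W_n$ for large $n$. Indeed, $v_n^\circ=\rho_{i,n}$ q.e. on $\omega_n^i$ for $i\in I$. Near a one-point inclusion of $\omega$, the field $v_n^\circ$ equals $0$ if the point is on $\bar\gamma$, and equals $v_n$ otherwise. Since $v_n\to v$ in $L^2$,

$$\varepsilon(v_n^\circ-v^\circ)=(1-\zeta)\,\varepsilon(v_n-v)+o(1)\quad\text{in }L^2.$$

Hence $v_n^\circ\to v^\circ$ weakly and, by (9), $\limsup\|v_n^\circ-v^\circ\|^2\le q(\theta(v))$.

The remainder $z=v-v^\circ$ vanishes q.e. on $S$ and satisfies $[z_2]\ge0$. Apply (C3) to $z_1$ and Lemma 3.1 below to $z_2$. We obtain fields $z^k\to z$ in $H$ that vanish near $S$ and satisfy $[z_2^k]\ge0$. If $k(n)\to\infty$ slowly enough, then $\tilde v_n=v_n^\circ+z^{k(n)}$ belongs to $K_n$ for large $n$. It converges weakly to $v$, and

$$\limsup_{n\to\infty}\Pi(\tilde v_n)\le\Pi(v)+\tfrac12q(\theta(v)).\tag{11}$$

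Now consider $u_n=u(\omega_n)$. This sequence is bounded because $\Pi(u_n)\le0$. By (8) and (11), each of its weak limit points minimizes (4). Thus $u_n$ converges weakly to $u=u(\omega,q)$, and the minimum values converge. It follows that $\|u_n-u\|^2\to q(\theta(u))$.

Finally, let $\chi\in C_0^\infty(\Omega\setminus\pi(S))$ with $0\le\chi\le1$, and put $r_n=u_n-u$. For large $n$, the field $u_n-\chi^2r_n$ belongs to $K_n$, since its jump is a convex combination of $[u_n]$ and $[u]$. From (3) we get $a(u_n,\chi^2r_n)\le(f,\chi^2r_n)\to0$. Also $a(u,\chi^2r_n)\to0$. Therefore

$$\|\chi r_n\|^2=a(r_n,\chi^2r_n)+o(1)\le o(1).$$

We have established the following theorem.

**Theorem 3.1** *Let $\omega_n\to\omega$ in $\mathcal A_N$. There are a subsequence and a spring energy $q$, both independent of $f$, such that $u=u(\omega,q)$ satisfies*

$$u(\omega_n)\to u\ \text{ weakly in }H,\qquad \|u(\omega_n)-u\|^2\to q(\theta(u)).\tag{12}$$

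*Moreover, $\chi u(\omega_n)\to\chi u$ strongly in $H$ for every $\chi\in C_0^\infty(\Omega\setminus\pi(S))$ with $0\le\chi\le1$.*

We write $\omega_n\to(\omega,q)$ when $\omega_n\to\omega$ and (5), (6) hold. Note that $q\circ\theta=0$ exactly when $P$ is the orthogonal projection onto $W(\omega)$.

It remains to prove the approximation lemma. We need a way of changing a jump without disturbing an inclusion on either face. Extend a scalar function $z\in H^1_\Gamma(\Omega_\gamma)$ by zero outside $\Omega$, in the original coordinates. On $\mathbb R^2_+=\{x_2>0\}$, put

$$z^\uparrow(x)=z(x_1,x_2),\qquad z^\downarrow(x)=z(x_1,-x_2).$$

For $g\in H^1(\mathbb R^2_+)$ with $0\le g\le(z^\downarrow-z^\uparrow)_+$, define $w=L(z,g)$ by

$$w^\uparrow=\min\{(z^\uparrow)_-,\,g\},\qquad w^\downarrow=w^\uparrow-g.$$

Since $g\le(z^\downarrow)_++(z^\uparrow)_-$, we have $|w^\downarrow|\le(z^\downarrow)_+$. On the line $x_2=0$ outside $\gamma$, the traces of $g$, $w^\uparrow$ and $w^\downarrow$ vanish. Hence

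$$w\in H^1_\Gamma(\Omega_\gamma),\qquad |w|\le|z|,\qquad [w]=g\ \text{ on }\gamma.\tag{13}$$

The map $L$ is continuous, because the lattice operations are continuous in $H^1$. Also, $L(z,0)=0$.

**Lemma 3.1** *Let $z\in H^1_\Gamma(\Omega_\gamma)$ vanish q.e. on a compact set $S\subset\hat\Omega$, and let $[z]\ge0$. Then $z$ is a limit in $H^1_\Gamma(\Omega_\gamma)$ of functions that vanish near $S$ and have nonnegative jumps.*

*Proof* By (C3), there are $z_k\to z$ vanishing near $S\cup\Gamma$. Put

$$g_k=\big(z_k^\downarrow-z_k^\uparrow-(z^\downarrow-z^\uparrow)_+\big)_+ .$$

Then $0\le g_k\le(z_k^\downarrow-z_k^\uparrow)_+$ and $g_k\to0$ in $H^1(\mathbb R^2_+)$. Since $[z]\ge0$, the trace of $g_k$ on $\gamma$ is $[z_k]_-$. The functions $z_k+L(z_k,g_k)$ converge to $z$. By (13), they vanish near $S$ and have the jumps $[z_k]_+$. □

**Theorem 3.2** *The solution map $u:\mathcal A_N\to H$ is continuous at $\omega$ for every load $f$ if and only if $\omega$ is locked.*

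*Proof* If $\omega$ is locked, then $q\circ\theta=0$ for every $q$. By (12), every sequence $\omega_n\to\omega$ has a subsequence along which $u(\omega_n)\to u(\omega)$ strongly. This gives continuity.

Suppose that $\theta(v)\ne0$ for some $v\in W$. The field $v^\circ$ in (10) belongs to $K$ and has the same rigid motions as $v$. The functionals $(f,\cdot)$ with smooth $f$ are dense in the dual of $H$, and $u(\omega)$ is the projection onto $K$ of the element representing $(f,\cdot)$. We can therefore choose $f$ with $u(\omega)$ so close to $v^\circ$ that $u(\omega)\notin Z$.

Pick one contact point in each joint. None of these points is on $\bar\gamma$. Add to the inclusions of that joint a compact connected neighborhood of the point in $\hat\Omega$, of diameter at most $1/n$. The resulting systems $\omega_n$ are admissible for large $n$ and converge to $\omega$. By Lemma 2.1(ii), $W(\omega_n)\subset Z$. Hence $u(\omega_n)$ does not converge to $u(\omega)$. □

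## 4 Optimal Control of the Inclusion Shapes

We now introduce the cost functional. Let $\omega\in\mathcal A_N$. Choose a smooth function $\eta$ that equals $1$ near $x^*$ and is supported in a small disc disjoint from $\Gamma$, the inclusions and the other end of the crack. Put

$$J(v)=J_0(v)-\int_{\Omega_\gamma}(\eta f_i)_{,1}v_i,\qquad J_0(v)=\int_{\Omega_\gamma}\Big\{\tfrac12\sigma(v):\varepsilon(v)\,\eta_{,1}-\sigma_{ij}(v)v_{i,1}\eta_{,j}\Big\}.\tag{14}$$

The next statement is the Griffith formula of [1, 4]. We recall its proof to show that rough inclusions and springs do not affect it.

**Lemma 4.1** *Let $\psi:\mathbb R^m\to\,]-\infty,\infty]$ be convex and lower semicontinuous, with $\psi(0)=0$. Let $e(\delta)$ be the minimum of $\Pi+\psi\circ\theta$ over the admissible displacements for the crack $]0,l+\delta[\,\times\{0\}$, and let $u$ be the minimizer for $\delta=0$. Then $e'(0)=J(u)\le0$.*

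*Proof* The map $x\mapsto x+\delta(\eta(x),0)$ preserves both half-planes and is the identity near the inclusions. It identifies the admissible displacements for the perturbed crack with $K(\omega)$, and it leaves $\theta$ unchanged. After this change of variables, $\Pi$ becomes

$$\Pi(v)+\delta J(v)+o(\delta)(1+\|v\|^2),$$

uniformly in $v$. The transformed minimizers $u_\delta$ are bounded, and strong convexity gives $\|u_\delta-u\|^2\le C|\delta|$. Using each of $u$ and $u_\delta$ as a competitor for the other, we get

$$\delta J(u_\delta)+o(\delta)\le e(\delta)-e(0)\le\delta J(u)+o(\delta).$$

Hence $e'(0)=J(u)$. The admissible set grows with $\delta$, so $e'(0)\le0$. □

In particular, the quantities

$$G(\omega,q)=J(u(\omega,q)),\qquad G(\omega)=G(\omega,0)$$

do not depend on $\eta$. The energy release rate is $-G$, so the safest design is the one with the largest $G$. If $\omega_n\to(\omega,q)$, one function $\eta$ serves for all large $n$. By Theorem 3.1, the displacements converge strongly near its support. Therefore

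$$\omega_n\to(\omega,q)\quad\Longrightarrow\quad G(\omega_n)\to G(\omega,q).\tag{15}$$

For a nonempty family $\Xi\subset\mathcal A_N$, consider the optimal control problem

$$\text{Find}\quad\omega_0\in\Xi\quad\text{s.t.}\quad G(\omega_0)=\sup_{\omega\in\Xi}G(\omega).\tag{16}$$

**Theorem 4.1** *Problem* (16) *has a solution whenever $\Xi\subset\mathcal A_N$ is compact and consists of locked systems. In particular, let $D\subset\hat\Omega$ be any compact set disjoint from $\Gamma$ and $x^*$. Then $G$ attains its maximum on every nonempty Hausdorff closed family of continua contained in $D$.*

*Proof* A maximizing sequence has a subsequence converging to some $\omega_0\in\Xi$. This system is locked, so Theorem 3.2 and the continuity of $J$ show that $G(\omega_0)$ is the supremum. For the second assertion, the continua in $D$ form a compact space by Blaschke's selection theorem [17, Chap. 3]. Each of them is an admissible system without joints. □

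*Remark 4.1* The family may consist of all continua in $D$. It remains closed if we impose a lower bound on the area of $\pi(\omega)$ or, by Gołąb's semicontinuity theorem [17, Chap. 3], an upper bound on its length. The first assertion also covers $N$ inclusions in $D$ whose projections keep a prescribed positive distance from one another.

*Remark 4.2* The closure of the graph inclusion $\omega^\xi$ of [1] depends continuously on $\xi\in C[0,1]$ in the Hausdorff metric. Thus [1, Theorem 4.1] holds for every set of graphs that is compact in $C[0,1]$. Bounded, weakly closed subsets of $H_0^2(0,1)$ are a special case.

For general systems, let $\Xi^{\rm rel}$ be the set of pairs $(\omega,q)$ such that $\omega_n\to(\omega,q)$ for some sequence $\omega_n\in\Xi$. It contains $(\omega,0)$ for each $\omega\in\Xi$.

**Theorem 4.2** *For every nonempty compact family $\Xi\subset\mathcal A_N$, the relaxed problem has a solution and has the same value as* (16):

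$$\sup_{\omega\in\Xi}G(\omega)=\max_{(\omega,q)\in\Xi^{\rm rel}}G(\omega,q).$$

*Proof* By (15), no element of $\Xi^{\rm rel}$ gives a value above the supremum. By compactness and Theorem 3.1, a maximizing sequence has a subsequence with $\omega_n\to(\omega,q)$. By (15), this pair attains the supremum. □

The theorem applies, for example, to all systems of $N$ continua in a compact subset of $\bar\Omega\setminus\bar\gamma$. The relaxation adds only finitely many parameters to each shape.

## 5 Two Inclusions and Torsional Springs

Let $\omega=(\omega^1,\omega^2)\in\mathcal A_2$ be disjoint from $\Gamma$. The pair is locked unless both inclusions are proper and have exactly one common point. In that case $\theta=d_1-d_2$ is a scalar, and every spring energy has the form

$$q_\kappa(\theta)=\kappa\theta^2,\qquad\kappa\in[0,\infty].$$

The value $\kappa=0$ describes a free hinge and $\kappa=\infty$ a welded joint. The next theorem completes the list of limits of such pairs.

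**Theorem 5.1** *Let $\omega\in\mathcal A_2$ consist of two proper continua that are disjoint from $\Gamma$ and have exactly one common point $x_0$. For every $\kappa\in[0,\infty]$ there are pairs $\omega_n\to(\omega,q_\kappa)$.*

*Proof* If $\omega$ is locked, the constant sequence will do. Otherwise, let $h\in W(\omega)$ represent $\theta$, so that $a(h,v)=\theta(v)$ on $W(\omega)$. Then $Y=\mathbb Rh$, and (6) reads

$$\kappa=\frac{1/\tau-1}{\|h\|^2},\qquad \tau=\lim_{n\to\infty}\frac{\|P_nh\|^2}{\|h\|^2}.\tag{17}$$

We have to realize every $\tau\in[0,1]$.

For small $r$, the circle $\partial B_r(x_0)$ avoids $\Gamma$ and the crack, and it meets the two inclusions in disjoint nonempty compact sets. Choose an arc $\alpha:[0,1]\to\partial B_r(x_0)$ that starts on $\omega^1$ and meets $\omega^2$ only at $\alpha(1)$. Put

$$\omega_{r,s}=\big(\omega^1\cup\alpha([0,s]),\ \omega^2\big),\qquad 0\le s\le1.$$

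The spaces $W_s=W(\omega_{r,s})$ decrease with $s$. We show that the orthogonal projections $P_s$ onto them are strongly continuous in $s$.

By Lemma 2.1(i), $\bigcap_{s<s_0}W_s=W_{s_0}$, which gives continuity from the left. Let $s_0<1$ and $v\in W_{s_0}$. Take $\chi\in C_0^\infty(\Omega_\gamma\setminus\omega^2)$ equal to $1$ near $\alpha(s_0)$. The field $z=\chi(v-\rho_1(v))$ vanishes q.e. on both inclusions of $\omega_{r,s_0}$. By (C3), it is a limit of fields $z^k\in H$ that vanish near them. The field $v-z+z^k$ belongs to $W_{s_0}$ and equals $\rho_1(v)$ near $\alpha(s_0)$, so it belongs to $W_s$ for some $s>s_0$. Thus $\bigcup_{s>s_0}W_s$ is dense in $W_{s_0}$, which gives continuity from the right.

At $s=0$ we have $P_sh=h$. At $s=1$ the inclusions have two common points, so $\theta=0$ on $W_s$ and $P_sh=0$. Hence there is $s(r)$ with $\|P_{s(r)}h\|^2=\tau\|h\|^2$. Let $r\to0$. Then $\omega_{r,s(r)}\to\omega$, and every operator limit in (5) has the eigenvalue $\tau$ on $Y$. Formula (17) completes the proof. □

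The springs can affect the cost, even when the approximating inclusions are disjoint.

**Theorem 5.2** *For every $\Omega$ and $A$ there are a straight crack $\gamma$, a load $f\in C_0^\infty(\Omega_\gamma)^2$ and a compact family $\Xi\subset\mathcal A_2$ for which* (16) *has no solution. The family consists of a sequence of pairs of disjoint continua in $\Omega_\gamma$, together with its limit.*

*Proof* Let $\omega^1,\omega^2\subset\Omega$ be the two halves of a closed segment with midpoint $x_0$ and unit direction $b$. The field $|(x-x_0)\cdot b|\,b^\perp$, cut off away from the segment, has different rotations on the two halves. So the pair $\omega$ is not locked.

We first choose the crack. In the uncracked body, let $h^0$ minimize $\frac12\|v\|^2-\theta(v)$ among the fields in $H_0^1(\Omega)^2$ that are rigid on each half. It is nonzero and solves $\operatorname{div}\sigma(h^0)=0$ off the segment. At some point off the segment, we have $\sigma(h^0)\nu\cdot\nu\ne0$ for some unit vector $\nu$. Exchanging the labels of the inclusions changes the sign of $h^0$, so we may assume that this number is positive. Choose coordinates with this point as the origin and $\nu=(0,1)$.

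For small $l>0$, let $M(l)$ be the minimum of $\frac12\|v\|^2-\theta(v)$ on $K(\omega)$ for the crack $]0,l[\,\times\{0\}$, and let $z_l$ be the minimizer. Let $M(0)$ be the minimum without a crack. If $v=(0,v_2)$ is supported near the crack and has a nonzero jump $[v_2]\ge0$, then

$$a(h^0,v)-\theta(v)=-\int_\gamma\sigma_{22}(h^0)[v_2]<0.$$

Thus $M(l)<M(0)$. On the other hand, weak limits of $z_l$ as $l\to0$ have no jump, so $M(l)\to M(0)$. Lemma 4.1, with zero load and $\psi(\theta)=-\theta$, gives $M'(l)=J_0(z_l)$. By the mean value theorem, we can fix $l$ such that $z=z_l$ satisfies

$$J_0(z)<0.\tag{18}$$

Next we choose the load. With this crack, let $h$ represent $\theta$ on $W(\omega)$. Take $f_0\in C_0^\infty(\Omega_\gamma)^2$ with $(f_0,h)=1+\|h\|^2$, and let $w\in W(\omega)$ solve

$$a(w,v)+\theta(w)\theta(v)=(f_0,v)\quad\forall v\in W(\omega).$$

Testing with $h$ gives $\theta(w)=1$. The field $w$ is smooth in $\Omega_\gamma$ off the inclusions. Put $u^*=\chi w$, where $\chi\in C_0^\infty(\Omega_\gamma)$ equals $1$ near the inclusions. Define $f=f_0$ near the inclusions and $f=-\operatorname{div}\sigma(u^*)$ off them. The two definitions agree where both apply, so $f\in C_0^\infty(\Omega_\gamma)^2$. Splitting a test field by a partition of unity, we obtain

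$$a(u^*,v)+\theta(v)=(f,v)\quad\forall v\in W(\omega),\qquad\theta(u^*)=1.\tag{19}$$

Both $u^*$ and $f$ vanish near $\bar\gamma$. By (19), $u(\omega,q_1)=u^*$. For $u=u^*+z$ and $v\in K(\omega)$, (19) also gives

$$a(u,v-u)-(f,v-u)=a(z,v-u^*-z)-\theta(v-u^*-z)\ge0,$$

because $v-u^*\in K(\omega)$. Hence $u(\omega)=u^*+z$. Taking $\eta$ with small support and using (18), we find

$$G(\omega)=J_0(z)<0=G(\omega,q_1).\tag{20}$$

Finally, we choose the family. Take the pairs $\omega_{r,s}$ from the preceding proof, and the numbers $s(r)<1$ that correspond to $\kappa=1$. For fixed $r$, the function $s\mapsto G(\omega_{r,s})$ is continuous, by (15) and the strong continuity of $P_s$. Its value at $s=0$ is $G(\omega)<0$, while $G(\omega_{r,s(r)})\to0$ as $r\to0$. So for all large $n$ there are $r_n<1/n$ and $s_n<1$ with $G(\omega_{r_n,s_n})=-1/n$.

Remove from $\omega^2$ the points at distance less than $\epsilon$ from $x_0$. The two inclusions become disjoint. As $\epsilon\downarrow0$, the corresponding spaces decrease to $W(\omega_{r_n,s_n})$ by Lemma 2.1(i). The projections converge strongly, so $G$ converges by (15). For a small $\epsilon<1/n$, we obtain a disjoint pair $\omega_n$ with $-2/n<G(\omega_n)<0$. The family $\Xi=\{\omega_n\}\cup\{\omega\}$ is compact. The supremum of $G$ on it is $0$ and is not attained. □

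*Remark 5.1* Declaring touching inclusions to be welded does not restore existence. For the load $-f$, the same computation gives $u(\omega,q_1)=-u^*$ and $u(\omega,q_\infty)=-u^*+z/\theta(z)$, where $\theta(z)=\|z\|^2>0$. Thus $G(\omega,q_\infty)<0=G(\omega,q_1)$, and the last step can be repeated with $s(r_n)<s_n<1$.

## 6 Optimality Conditions for a Single Inclusion

Let $N=1$, and let $\omega$ be a proper continuum disjoint from $\Gamma$ and $x^*$. It may touch the crack. Write $u=u(\omega)$, $W=W(\omega)$ and $K=K(\omega)$. For $v\in W$, put $\bar v=v-\rho(v)$.

Fix an open set $U$ with $\bar U\subset\Omega_\gamma$, and choose $\eta$ in (14) with support disjoint from $\bar U$. Let $\mathcal X$ be the space of $C^1$ vector fields that vanish outside $U$. For $v\in W$ and $V\in\mathcal X$, define

$$Q_{kj}(v)=\sigma_{ij}(u)\bar v_{i,k}+\sigma_{ij}(v)\bar u_{i,k}-\sigma(u):\varepsilon(v)\,\delta_{kj},$$

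$$\mathcal B(v;V)=\int_{\Omega_\gamma}\big\{Q_{kj}(v)V_{k,j}-f_i\bar v_{i,k}V_k\big\}.\tag{21}$$

The form $\mathcal B$ is bilinear and continuous.

The functional $\mu(v)=a(u,v)-(f,v)$ is nonnegative on $K$, and $\mu(u)=0$. On $W$, it therefore depends only on $[v_2]$, and it is monotone in $[v_2]$. We write $\mu(v)=\langle\lambda,[v_2]\rangle$, where $\lambda$ is the contact pressure. Set

$$K_u=\{v\in W\mid [v_2]\ge-c[u_2]\text{ for some }c\ge0\},\qquad \mathcal C=\overline{K_u}\cap\ker\mu .$$

Thus $K_u$ is the cone generated by $K-u$.

Take $\zeta\in C_0^\infty(\Omega)$ equal to $1$ near $\pi(\omega)$. For $v\in W$, the second component $z$ of $v-\zeta\rho(v)$ vanishes q.e. on $\omega$. By (13), the formula

$$\Theta v=\big(0,\ L(z,(z^\downarrow-z^\uparrow)_+)\big)$$

defines a continuous map $\Theta:W\to W$ with $[(\Theta v)_2]=[v_2]_-$. In particular,

$$\langle\lambda,|[v_2]|\rangle=\mu(\Theta v)+\mu(\Theta(-v))$$

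is a continuous seminorm on $W$. Let $W^0$ be its kernel. Let $W^1$ be the closure of the space of $v\in W$ with $|[v_2]|\le c[u_2]$ for some $c$. Since $\mu$ is monotone and $\mu(u)=0$, we have $W^1\subset\mathcal C$.

We first extend the conical differentiability used in [9] to rough inclusions that may touch the crack.

**Lemma 6.1** *We have $\mathcal C\subset W^0$. Let $t_n\downarrow0$, let $V_n\to V$ in $\mathcal X$, and put $\omega_n=(\mathrm{id}+t_nV_n)(\omega)$. Then*

$$\lim_{n\to\infty}\frac{G(\omega_n)-G(\omega)}{t_n}=J'(u)\dot u,\tag{22}$$

*where $\dot u$ is the projection onto $\mathcal C$ of the element $b\in W$ defined by $a(b,\cdot)=\mathcal B(\cdot\,;V)$.*

*Proof* Let $v\in\mathcal C$, and take $v^k\to v$ with $[v_2^k]\ge-c_k[u_2]$. Since $0\le[v_2^k]_-\le c_k[u_2]$, we have $\mu(\Theta v^k)=0$. In the limit, $\mu(\Theta v)=0$. Then $\mu(\Theta(-v))=\mu(v+\Theta v)=0$, so $v\in W^0$.

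The fields $v+\Theta v-\Theta v^k$ converge to $v$. They have the normal jumps $[v_2]_+-[v_2^k]_-$ and belong to $K_u\cap\ker\mu$. Hence $K_u\cap\ker\mu$ is dense in $\mathcal C$. Let $h\in W$ represent $(f,\cdot)$ on $W$, so that $u=\operatorname{Pr}_Kh$, where $\operatorname{Pr}$ denotes the metric projection. The theorem of Mignot and Haraux [18, 19] states that this density implies

$$\operatorname{Pr}_K(h+tb)=u+t\operatorname{Pr}_{\mathcal C}b+o(t),\qquad t\downarrow0.\tag{23}$$

Put $\Phi_n=\mathrm{id}+t_nV_n$. Composition with $\Phi_n$ does not preserve rigid motions, so we add a correction (compare [20]):

$$T_nv=\big(v+t_n\,d(v)V_n^\perp\big)\circ\Phi_n^{-1}.$$

Since $\rho\circ\Phi_n=\rho+t_nd\,V_n^\perp$, the map $T_n$ is an isomorphism of $W$ onto $W(\omega_n)$. It changes nothing outside $U$. Thus it maps $K$ onto $K(\omega_n)$ and preserves $J$. We have

$$(\nabla T_nv)\circ\Phi_n=\nabla v-t_n\nabla\bar v\,\nabla V+o(t_n)\|v\|\quad\text{in }L^2 .$$

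A change of variables, and an integration by parts in the load term, give

$$a(T_nw,T_nv)-a(w,v)=O(t_n)\|w\|\|v\|,$$

$$(f,T_nv)-a(T_nu,T_nv)=(f,v)-a(u,v)+t_n\mathcal B(v;V)+o(t_n)\|v\|.$$

The sequence $u_n=T_n^{-1}u(\omega_n)$ is bounded. By these two formulas, the variational inequality for $u(\omega_n)$ takes the form

$$u_n=\operatorname{Pr}_K(h+t_nb_n),\qquad \|b_n-b\|\le C\|u_n-u\|+o(1).$$

The projection is nonexpansive, so first $u_n\to u$ and then $b_n\to b$. By (23), $(u_n-u)/t_n\to\dot u$. Since $G(\omega_n)=J(u_n)$, we obtain (22). □

Formula (22) involves a separate variational inequality for each direction. The next theorem gives one adjoint state for all directions. Call $V\in\mathcal X$ *admissible* if $(\mathrm{id}+t_nV_n)(\omega)\in\Xi$ for some $t_n\downarrow0$ and $V_n\to V$ in $\mathcal X$.

**Theorem 6.1** *Let $\Xi\subset\mathcal A_1$, and let $\omega$ be a solution of* (16) *that is a proper continuum disjoint from $\Gamma$. Let $\mathcal V\subset\mathcal X$ be a nonempty convex set of admissible directions. Then there exists $p\in W$ such that*

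$$a(p,v)=J'(u)v\quad\forall v\in W^1,\tag{24}$$

$$\langle\lambda,|[p_2]|\rangle=0,\qquad a(p,p)\le J'(u)p,\tag{25}$$

$$\mathcal B(p;V)\le0\quad\forall V\in\mathcal V.\tag{26}$$

*If $\mathcal V$ is a linear space, equality holds in* (26).

*Proof* Let $\mathcal P$ be the set of $p\in W$ that satisfy (24) and (25). It is closed, convex and bounded, hence weakly compact.

Fix $V\in\mathcal V$, and take $b$ and $\dot u$ from Lemma 6.1. The space $F=W^1+\mathbb R\dot u$ is closed and lies in $W^0$. Since $\dot u$ is the projection of $b$ onto a convex cone containing the subspace $W^1$, the vector $b-\dot u$ is orthogonal to $F$. Define $p_V\in F$ by

$$a(p_V,v)=J'(u)v\quad\forall v\in F.$$

Then $p_V\in\mathcal P$. By (22) and the optimality of $\omega$,

$$\mathcal B(p_V;V)=a(b,p_V)=a(\dot u,p_V)=J'(u)\dot u\le0.$$

The set $\mathcal P$ is nonempty, convex and weakly compact, the set $\mathcal V$ is convex, and $\mathcal B$ is bilinear and weakly continuous in $p$. Under these assumptions, the minimax theorem [21] gives

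$$\min_{p\in\mathcal P}\sup_{V\in\mathcal V}\mathcal B(p;V)=\sup_{V\in\mathcal V}\min_{p\in\mathcal P}\mathcal B(p;V)\le0.$$

A minimizer on the left satisfies (24)–(26). If $\mathcal V$ is linear, apply (26) to $V$ and $-V$. □

The first condition in (25) says that the adjoint state has no normal jump where the faces are pressed together. The second is a sign condition of the kind used in C-stationarity systems [22]. If $W^0=W^1$, which is a form of strict complementarity, then $p$ is unique. The theorem does not need this.

Suppose that, near the support of $V$, the inclusion is the closure of a domain with $C^{1,\alpha}$ boundary and outer normal $n$. There, $u$ and $p$ solve $-\operatorname{div}\sigma(u)=f$ and $\operatorname{div}\sigma(p)=0$ outside $\omega$, with affine boundary values. By Schauder estimates, they are $C^1$ up to $\partial\omega$. The two equations give $Q_{kj,j}(p)=-f_i\bar p_{i,k}$. Since $\bar u=\bar p=0$ on $\partial\omega$, we also have $Q(p)n=(\sigma(u):\varepsilon(p))\,n$. The integrand in (21) vanishes inside $\omega$, so the divergence theorem yields

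$$\mathcal B(p;V)=-\int_{\partial\omega}\sigma(u):\varepsilon(p)\;V\cdot n,\tag{27}$$

with traces taken from the elastic side.

If $\Xi$ consists of all continua in $D$ and $U\subset D$, then (26) and (27) give $\sigma(u):\varepsilon(p)=0$ on every such boundary arc in $U$.

In the setting of [1], let the set of graphs be convex, let $\xi_0$ be optimal, and let the inclusion lie below its graph. The boundary is $C^{1,1/2}$. The fields $V=(0,\chi(x)(\xi-\xi_0)(x_1))$, with a fixed cutoff $\chi$ equal to $1$ near the graph and supported close to it, form a convex set of admissible directions. Hence

$$\int_0^1\big(\sigma(u):\varepsilon(p)\big)(x_1,\xi_0(x_1))\,\big(\xi(x_1)-\xi_0(x_1)\big)\,dx_1\ge0$$

for all admissible $\xi$. Together with (24) and (25), this is a necessary optimality system for the problem posed there.

## 7 Conclusions and Open Questions

For a straight crack in a plane body, a single rigid inclusion can be optimized among all continua in a compact region that avoids the tip and the outer boundary. For a fixed number of inclusions satisfying (2), the only effect of a Hausdorff limit is a spring energy in the relative rotations at the joints. The solution depends continuously on the shapes, for all loads, exactly at the locked systems. Without locking, the springs can be necessary for existence.

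Several questions are not settled here. For three or more inclusions, we have not determined which spring energies can be realized at a given system. We have not treated two inclusions that touch the crack at the same point, or inclusions that reach the tip. The conditions of Theorem 6.1 are only necessary, and the regularity of optimal inclusions remains open.
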